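# Repeated Objective Perturbation under a Quantile Loss Function: Sylvester's Sequence and a Triple Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what $k$ adaptive runs of objective perturbation can achieve under the $r$-th quantile loss. Each run may use any smooth convex surrogate that meets the standard privacy conditions, and the outputs may be post-processed arbitrarily. For a quantile of $n$ bounded responses, we determine the minimax excess empirical risk for every fixed $k$. It is
$$\Theta\Big((n\varepsilon)^{-\left(\frac12+\frac13+\frac17+\frac1{43}+\cdots\right)}\Big),$$
where the exponent sums the reciprocals of the first $k$ terms of Sylvester's sequence. The excess generalization risk has one more term, $1/\sqrt n$. It follows that $(1+o(1))\log_2\log_2\log_2(n\varepsilon)$ runs are necessary and sufficient for excess empirical risk $O(1/(n\varepsilon))$. The upper bound applies convolution smoothing to adaptively binned responses, and the lower bound is proved by round elimination. The lower bound extends to quantile regression in every dimension, and the exponents remain exact for categorical features.

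## 1. Introduction

Minimizing $\mathcal L(\boldsymbol\theta;\mathbb P):=\mathbb E_{\mathbb P}[c(y-\boldsymbol\theta^\top\boldsymbol x)]$, where $c(u):=ru^++(1-r)(-u)^+$, is the common form of quantile regression and the newsvendor problem. A standard way to do this under differential privacy (DP) is objective perturbation (OP). It adds a ridge term and a random linear term to the empirical risk and releases the minimizer (Chaudhuri et al. 2011, Kifer et al. 2012). The privacy proof needs the ridge to dominate the curvature of each record, so the kink of $c$ must be smoothed first.

Chen & Chua (2023) did so by convolution smoothing (Fernandes et al. 2021). Their distribution-free risk bound for OP contains a term $1/\sqrt{n\varepsilon}$, even in one dimension. They remove this term when the optimal residual $u$ satisfies $\mathbb E[1/|u|]<\infty$ and $\varepsilon$ is not too small. That assumption fails if the response has an atom, or a positive continuous density, at the target quantile.

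The term is not a cost of privacy itself. In one dimension, the exponential mechanism has excess empirical risk $O(1/(n\varepsilon))$ (Bassily et al. 2014). This raises a question about OP as a primitive. If each run may choose its smoothing after seeing the earlier outputs, how much does each additional run buy?

The closest earlier result is the localization method of Feldman et al. (2020). It attains optimal generalization risk for nonsmooth losses with logarithmically many regularized minimizations, each followed by output noise. Later work on OP sharpens its privacy accounting (Redberg et al. 2023), uses quadratic perturbations (Cortild & Cartis 2026), or allows finitely many gradient steps (Watkins & Arora 2026). These works analyze a single run. Round–accuracy trade-offs in batched bandits (Perchet et al. 2016) and sparse recovery (Price & Woodruff 2013) lead to doubly logarithmic round counts. We know of no earlier tight trade-off for repeated OP.

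### 1.1. Our Contributions

Define
$$a_0=1,\qquad a_k=a_{k-1}(a_{k-1}+1).$$
The numbers $a_k+1=2,3,7,43,1807,\dots$ form Sylvester's sequence (Sylvester 1880), and $1-1/a_k=\sum_{j<k}1/(a_j+1)$.

Our first contribution is an $\varepsilon$-DP algorithm that runs convolution-smoothed OP $k$ times and has excess empirical risk $O((n\varepsilon)^{-1+1/a_k})$ on every dataset (Theorem 3.3). A second run improves the exponent from $1/2$ to $5/6$, and a third improves it to $41/42$.

Our second and main contribution is a matching lower bound for every $k$ (Theorems 3.4 and 3.5). It covers all kernels, bandwidths and transformations of the responses, as well as surrogates unrelated to the quantile loss. The triple logarithm follows (Corollary 3.6).

Third, we apply these results to regression and inventory control (Section 4). Appendices A and B contain the proofs.

**Notation:** Throughout, $r\in(0,1)$ and $1/n\le\varepsilon\le1$. Until Section 4, $\boldsymbol x\equiv1$ and $y\in[0,1]$. For a distribution $P$ with distribution function $F_P$, put $H_P:=F_P-r$. The excess risk of $\theta$ is
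$$\mathcal E(\theta;P):=\mathcal L(\theta;P)-\min_{\theta'}\mathcal L(\theta';P)=\max_{\theta'}\int_{\theta'}^{\theta}H_P(t)\,dt. \tag{1}$$
A dataset $\mathcal D$ is identified with its empirical distribution. We write $|G|$ for Lebesgue measure and $\langle f,P\rangle$ for $\int f\,dP$. All sets and maps are Borel.

## 2. Preliminaries

**Definition 2.1** (Differential privacy). An algorithm $\pi$ is $(\varepsilon,\delta)$-DP if $\Pr[\pi(\mathcal D)\in\mathcal S]\le e^\varepsilon\Pr[\pi(\mathcal D')\in\mathcal S]+\delta$ for every event $\mathcal S$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record. We write $\varepsilon$-DP when $\delta=0$.

**Definition 2.2** (Solve). A *solve* draws fresh noise $b$ and releases
$$\widehat u=\arg\min_{u\in\mathbb R}\ \frac1n\sum_{l=1}^n\rho(u;y_l)+\lambda u^2+\frac{bu}{n}, \tag{2}$$
subject to the following condition.

**Condition 1** (Admissible solves). For some $L>0$ and $\beta\ge0$:

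- **Surrogate:** each $\rho(\cdot\,;y)$ is convex and $L$-Lipschitz, with a $\beta$-Lipschitz derivative.
- **Ridge:** $\lambda>0$ and $\lambda\ge\beta/(n\varepsilon)$.
- **Noise:** $b$ is centered Gaussian or Laplace, with standard deviation $\sigma\ge L/\varepsilon$.

Algorithm 2 of Chen & Chua (2023) satisfies Condition 1 for every kernel and bandwidth. The dependence of $\rho$ on $y$ is unrestricted, and recentering the ridge amounts to shifting $u$.

**Definition 2.3** ($k$-solve algorithm). A *$k$-solve algorithm* accesses the data only through $k$ solves. It chooses each solve, and its final output, using the earlier outputs and its own coins. The $(\varepsilon,\delta)$-DP algorithms of this kind form the class $\mathcal F^k_{\varepsilon,\delta}$.

The excess empirical and generalization risks are
$$\widehat{\mathcal R}(\pi;\mathcal D):=\mathbb E_\pi\,\mathcal E(\pi(\mathcal D);\mathcal D),\qquad \mathcal R(\pi;\mathbb P):=\mathbb E_{\mathcal D\sim\mathbb P^n,\pi}\,\mathcal E(\pi(\mathcal D);\mathbb P).$$

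## 3. Private Algorithms with Repeated Objective Perturbation

We first explain what one solve reveals. We then give the algorithm, its privacy and risk guarantees, and the lower bounds.

### 3.1. Convolution Smoothing after Binning

Let $c_{1/2}$ be the convolution of $c$ with the uniform density on $[-\frac12,\frac12]$. Then
$$\partial_u\,c_{1/2}(T-u)=\min\{1,(u-T+\tfrac12)^+\}-r.$$
Take a grid $t_{-m_-}\le\dots\le t_0\le\dots\le t_{m_+}$ with $m_\pm\ge1$. Let $i(y)$ be the least index strictly between $-m_-$ and $m_+$ with $y\le t_i$, or $m_+$ if there is none. Put $T(y):=i(y)-\frac12$.

The *binned solve* with parameter $N$ is (2) with
$$\rho(u;y)=c_{1/2}(T(y)-u),\qquad \lambda=\frac1{2N},\qquad b\sim\text{Laplace with scale } n/N.$$
At an integer $i$ with $-m_-<i<m_+$, its objective has derivative
$$H_{\mathcal D}(t_i)+\frac iN+\frac bn. \tag{3}$$

Ignore the noise for a moment, and suppose that $\widehat u\in[i,i+1)$ with $i\ge0$. By (3), one of two things happens. A minimizer may lie in the *thin* cell $[t_i,t_{i+1}]$. Otherwise it lies further right, in a *flat* cell where the loss decreases at rate at most $m_+/N$. More bins help in the first case and hurt in the second.

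The output does not say which case occurred. However, the two cells are adjacent, so the next solve can refine both at once by centering its ridge at their common endpoint.

### 3.2. Binned Objective Perturbation

A *cell* is an interval, possibly a single point, with a number $M\ge1$ and a marked side. Informally, the loss decreases at rate at most $M/N$ as one moves into the cell from its marked endpoint.

**Algorithm 1** Binned Objective Perturbation (BOP)

**Input:** dataset $\mathcal D$, interval $I$, number of solves $k$, parameters $N>0$ and $M_0\ge1$.

1. Split $I$ into two equal cells, each with $M=M_0$ and marked left.
2. **For** $j=k,k-1,\dots,1$:
   - Let $M_-$ and $M_+$ be the numbers of the left and right cells. Cut these cells into $m_\pm=\lceil M_\pm^{1/(a_{j-1}+1)}\rceil$ equal bins, with $t_0$ their common endpoint.
   - Run the binned solve. Let $i$ be $\lfloor\widehat u\rfloor$ clipped to $[-m_-,m_+-1]$.
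   - Form the thin cell $[t_i,t_{i+1}]$. It inherits $M$ and the marked side from the cell it was cut from.
   - If $i\ge0$, form the flat cell $[t_{i+1},t_{m_+}]$, with $M=m_+$ and marked left. Otherwise form the flat cell $[t_{-m_-},t_i]$, with $M=m_-$ and marked right.
   - Replace the two old cells by these two.
3. **Return** the marked endpoint of the thin cell.

**Theorem 3.1.** *BOP is $(2kN/n)$-DP. For $N\le n\varepsilon/(2k)$, it belongs to $\mathcal F^k_{\varepsilon,0}$.*

The risk analysis holds for every realization of the noise.

**Lemma 3.2.** *Suppose that $|H_{\mathcal D}|\le BM_0/N$ with $B\ge1$. Let $\tau$ be the largest value of $|b|/n$ over the $k$ solves. The output of BOP satisfies*
$$\mathcal L(\widehat\theta;\mathcal D)-\min_{\theta\in I}\mathcal L(\theta;\mathcal D)\le|I|\Big(\frac{4BM_0^{1/a_k}}N+\tau\Big).$$

The proof assigns the potential $wM^{1/a_j}$ to a cell of width $w$ when $j$ solves remain. With $m$ bins, its two possible successors have potentials $(w/m)M^{1/a_{j-1}}$ and at most $wm^{1/a_{j-1}}$. Balancing them gives Sylvester's recursion.

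**Theorem 3.3.** *With $I=[0,1]$, $N=n\varepsilon/(2k)$ and $M_0=n\varepsilon$, every dataset satisfies*
$$\widehat{\mathcal R}(\mathsf{BOP};\mathcal D)\le\frac{2k}{n\varepsilon}\Big(4(n\varepsilon)^{1/a_k}+1+\ln k\Big).$$

### 3.3. Lower Bounds

BOP keeps only the integer part of each output and transforms the responses monotonically. A general algorithm could use every digit of the outputs, hash or reweight the responses, and combine solves so that their biases cancel. None of this improves the exponent.

**Theorem 3.4.** *For every $k\ge1$, there is a distribution over datasets in $[0,1]^n$ under which every $k$-solve algorithm satisfies*
$$\mathbb E\,\widehat{\mathcal R}(\pi;\mathcal D)\ge e^{-Ck^3}(n\varepsilon)^{-1+1/a_k},$$
*where $C$ depends only on $r$.*

The hard datasets are nested staircases with at most $7k+1$ distinct values. Whatever the first solve is, we hide a smaller hard instance inside a larger one, and adjust the surrounding mass so that the output does not depend on the hidden instance.

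This follows the round elimination scheme of Miltersen et al. (1998). Two auxiliary lemmas adapt known ideas: the sampling argument of Clarkson (1995), and the counting of local order violations in monotonicity testing (Ergün et al. 2000, Ailon et al. 2007).

**Theorem 3.5.** *For every $\delta\in[0,1)$, with constants depending only on $k$ and $r$,*
$$\inf_{\pi\in\mathcal F^k_{\varepsilon,\delta}}\sup_{\mathcal D}\widehat{\mathcal R}(\pi;\mathcal D)\asymp(n\varepsilon)^{-1+1/a_k},\qquad \inf_{\pi\in\mathcal F^k_{\varepsilon,\delta}}\sup_{\mathbb P}\mathcal R(\pi;\mathbb P)\asymp\frac1{\sqrt n}+(n\varepsilon)^{-1+1/a_k}.$$

*Table 1. The first four rates*

| Solves | Privacy term | Generalization risk $O(n^{-1/2})$ is attainable exactly when |
|---|---|---|
| 1 | $(n\varepsilon)^{-1/2}$ | $\varepsilon\gtrsim1$ |
| 2 | $(n\varepsilon)^{-5/6}$ | $\varepsilon\gtrsim n^{-2/5}$ |
| 3 | $(n\varepsilon)^{-41/42}$ | $\varepsilon\gtrsim n^{-20/41}$ |
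| 4 | $(n\varepsilon)^{-1805/1806}$ | $\varepsilon\gtrsim n^{-902/1805}$ |

**Corollary 3.6.** *Fix $r$, let $n\varepsilon\to\infty$, and put $k^*=\log_2\log_2\log_2(n\varepsilon)$.*

1. *With at most $k^*-1$ solves, the worst-case excess empirical risk is at least $2^{(1-o(1))\sqrt{\log_2(n\varepsilon)}}/(n\varepsilon)$.*
2. *An $\varepsilon$-DP algorithm with $k^*+O(\log k^*)$ solves has excess empirical risk $O(1/(n\varepsilon))$.*

## 4. Applications

### 4.1. Private Quantile Regression

For features $\boldsymbol x\in\mathbb R^d$ with $\|\boldsymbol x\|_2\le1$, a solve minimizes
$$\frac1n\sum_{l=1}^n\rho(\boldsymbol u^\top\boldsymbol x_l;\boldsymbol x_l,y_l)+\lambda\|\boldsymbol u\|_2^2+\frac{\boldsymbol b^\top\boldsymbol u}n$$
over $\boldsymbol u\in\mathbb R^d$. The coordinates of $\boldsymbol b$ are independent, and Condition 1 is unchanged.

**Theorem 4.1.** *Let $y\in[0,1]$.*

1. *Both lower bounds of Theorem 3.5 hold in every dimension, on instances that have a minimizer of norm at most one.*
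2. *Suppose that $\boldsymbol x\in\{\boldsymbol e_1,\dots,\boldsymbol e_d\}$ encodes a categorical feature, $d\le n\varepsilon$, and $d$ divides $n$. The minimax excess empirical risk over $\mathcal F^k_{\varepsilon,\delta}$ is of order $(d/(n\varepsilon))^{1-1/a_k}$, with constants depending only on $k$ and $r$.*

In particular, no kernel, tuning or post-processing removes the term $1/\sqrt{n\varepsilon}$ from part 1 of Theorem 3.6 of Chen & Chua (2023). No fixed number of repetitions replaces it by $1/(n\varepsilon)$ for all $\varepsilon$.

### 4.2. The Private Newsvendor Problem

Let demand lie in $[0,\bar y]$, with unit underage and overage costs $c_u$ and $c_o$. The cost of an order is $c_u+c_o$ times the quantile loss at level $r=c_u/(c_u+c_o)$. Rescaling Theorem 3.5 gives the following.

**Corollary 4.2.** *Without features, the minimax excess expected cost of a private order computed with $k$ solves is of order*
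$$(c_u+c_o)\,\bar y\,\Big(n^{-1/2}+(n\varepsilon)^{-1+1/a_k}\Big),$$
*with constants depending only on $k$ and $r$.*

## 5. Conclusions and Future Directions

Under a quantile loss, each run of OP must trade the ability to locate a kink against the ability to certify a flat region. Playing this trade-off optimally produces Sylvester's sequence, so triply logarithmically many runs are necessary and sufficient.

Our lower bound concerns solves that satisfy Condition 1 and have as many variables as the model. Some restriction on the number of variables is needed, since one large solve can release a noisy histogram. For general regression designs we prove only the lower bound. Whether the same exponents can be attained there remains open.

## A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

For one binned solve, put $\psi(u)=\sum_l\rho'(u;y_l)+nu/N$. The output satisfies $\psi(\widehat u)=-b$. Its density is therefore $\varphi(-\psi(u))\psi'(u)$ almost everywhere, where $\varphi$ is the Laplace density.

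Replacing one record changes $\psi$ and $\psi'$ by at most one, and $\psi'\ge n/N$. The density thus changes by a factor of at most $e^{N/n}(1+N/n)\le e^{2N/n}$. Adaptive composition gives the privacy claim. For $N\le n\varepsilon/(2k)$, Condition 1 holds with $L=\beta=1$. □

### A.2. Proof of Lemma 3.2 and Theorem 3.3

Write $H=H_{\mathcal D}$ and $\widetilde H=\operatorname{sign}(H)(|H|-\tau)^+$. This function is nondecreasing. Let $\widetilde{\mathcal L}$ be its convex antiderivative. We maintain two invariants.

- The union of the two cells contains a minimizer of $\widetilde{\mathcal L}$ over $I$.
- On the interior of a cell, $\widetilde H\ge-BM/N$ if it is marked left, and $\widetilde H\le BM/N$ if it is marked right.

Both hold initially. Suppose that a solve gives $i\ge0$. Then $\widehat u\ge i$, so (3) gives $H(t_i)\le\tau$ and hence $\widetilde H(t_i)\le0$. Discarding the points left of $t_i$ therefore preserves the first invariant.

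If $i+1<m_+$, then $\widehat u<i+1$, and (3) gives $\widetilde H(t_{i+1})\ge-m_+/N$. If $i+1=m_+$, the flat cell is a point. Either way the flat cell satisfies the second invariant, and the thin cell inherits it.

For $i<0$, the same reasoning gives $\widetilde H(t_{i+1})\ge0$. It also gives $\widetilde H(t_i)\le m_-/N$ unless $i=-m_-$. So the invariants hold in this case too.

Let $\Phi_j$ be the larger value of $wM^{1/a_j}$ over the two cells when $j$ solves remain. Suppose the new cells are cut from a cell with parameters $(w,M)$ and $m$ bins. Since $M^{1/(a_{j-1}+1)}\le m\le2M^{1/(a_{j-1}+1)}$,
$$\frac wmM^{1/a_{j-1}}\le wM^{1/a_j},\qquad wm^{1/a_{j-1}}\le2^{1/a_{j-1}}wM^{1/a_j}.$$
As $\sum_{j\ge0}1/a_j\le2$, we get $\Phi_0\le4\Phi_k=2|I|M_0^{1/a_k}$.

At the marked endpoint of a final cell, $\widetilde{\mathcal L}$ exceeds its minimum on that cell by at most $BwM/N\le B\Phi_0/N$. The marked endpoint of the flat cell belongs to the thin cell. Hence $\widetilde{\mathcal L}(\widehat\theta)-\min_I\widetilde{\mathcal L}\le2B\Phi_0/N$. Lemma 3.2 follows because $|H-\widetilde H|\le\tau$.

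For Theorem 3.3, take $B=1$. The variable $N\tau$ is the maximum of $k$ independent standard exponential variables, so $\mathbb E\tau\le(1+\ln k)/N$. □

### A.3. Proof of Theorem 3.4

Put
$$r_0=\min\{r,1-r\},\qquad \Lambda=40/r_0\ge80,\qquad \eta=\Lambda^{-3}.$$
In this subsection, hidden constants depend only on $r$. We first treat measures with real masses and round them to datasets at the end.

**Staircases.** Fix *end heights* $v_-\in[-1,-r_0]$ and $v_+\in[r_0,1]$. A *draw* is a list of atoms $y_1,\dots,y_K$, with a height $v_i$ between $y_i$ and $y_{i+1}$. It is *valid on $G$* if its atoms lie in $G$ and
$$y_1<\dots<y_K,\qquad v_0:=v_-<v_1<\dots<v_K:=v_+.$$
A valid draw is identified with the measure $P=\sum_i(v_i-v_{i-1})\delta_{y_i}$, whose mass lies in $[80/\Lambda,2]$. We put $H_P(t)=v_-+P((-\infty,t])$ and define $\mathcal E$ by the right side of (1). End heights $(-r,1-r)$ give the original problem.

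**Queries.** An *$M$-query on $G$* is a family of increasing bijections $u\mapsto f_u(y)$ of $\mathbb R$, one for each $y\in G$, such that
$$f_{u'}(y)-f_u(y)\le M\big(f_{u'}(y')-f_u(y')\big)\qquad\text{for all }u<u'\text{ and }y,y'\in G. \tag{4}$$
Its *answer* on $P$ is the unique root of $\langle f_u,P\rangle=0$. A *$(k,M)$-strategy* deterministically asks $k$ adaptive $M$-queries and outputs a real number.

Fix a query. Call $y$ *tame* for $z_1<\dots<z_6$ if $z_1<y<z_6$ and
$$|f_u(y)|\le\Lambda\max_j|f_u(z_j)|$$
whenever $u$ is the answer on a measure on $\{z_1,\dots,z_6\}$ that gives each $z_j$ at least a $1/\Lambda$ share of its mass.

**Lemma A.1.** *Among any seven distinct points, one is tame for the other six.*

*Proof.* Take maxima and minima over the seven points. Let $u_+$ solve $\max f_u+\Lambda\min f_u=0$, and let $u_-$ solve $\Lambda\max f_u+\min f_u=0$. Set aside the leftmost point, the rightmost point, and one maximizer and one minimizer at each of $u_\pm$. Let $y$ be a point not set aside.

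Consider a measure on the other six points with all shares at least $1/\Lambda$. Its average of $f_{u_+}$ is at least $\Lambda^{-1}\max f_{u_+}+\min f_{u_+}=0$, so its answer satisfies $u\le u_+$. If $z$ is the minimizer set aside at $u_+$, then
$$f_u(y)\le f_{u_+}(y)\le-\Lambda f_{u_+}(z)\le-\Lambda f_u(z).$$
The lower bound on $f_u(y)$ follows in the same way from $u_-$. □

**Lemma A.2.** *Let $G\subseteq[0,1]$ have measure $\gamma>0$, and let $\ell:G\to\{1,\dots,m\}$. For all $p$ in a subset of $G$ of measure at least $\gamma/4$, there is a power of two $w\in[\gamma/(2m),1]$ such that one of the sets*
$$\{y\in G\cap(p,p+w]:\ell(y)\le\ell(p)\},\qquad\{y\in G\cap[p-w,p):\ell(y)\ge\ell(p)\}$$
*has measure at least $\gamma w/32$.*

*Proof.* Discard every point that lies in an interval $I\subseteq[0,1]$ with $|G\cap I|<\gamma|I|/8$. Such intervals may be enlarged to be relatively open. Any finite family of intervals has a subfamily with the same union and overlap at most two. So the discarded part of $G$ has measure at most $\gamma/4$.

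Let $p<p'$ be remaining points with equal labels and $p'-p\ge\gamma/(2m)$. Then $|G\cap(p,p')|\ge\gamma(p'-p)/8$. At least half of this set has label at most $\ell(p)$, or at least half has label at least $\ell(p')$. Rounding $p'-p$ up to a power of two shows that $p$ or $p'$ has the stated property.

Thus, for each label, the remaining points without the property form a set of diameter at most $\gamma/(2m)$. Their total measure is at most $\gamma/2$. □

**The prior.** We define a law $\Pi(k,M)$ on draws, for $M\ge1$. Under $\Pi(0,M)$ there is one atom, uniform on $[0,1]$. For $k\ge1$, put
$$q=M^{1/(a_{k-1}+1)},\qquad\kappa=\eta^2q/M\le\eta^2.$$
Note that
$$q^{-1}M^{1/a_{k-1}}=q^{1/a_{k-1}}=M^{1/a_k}. \tag{5}$$
Let $\omega$ be the law on $\{1,\frac12,\frac14,\dots\}$ proportional to $\min\{qw,1/(qw)\}$. The normalizing sum is at most 4.

Independently choose $z_1,\dots,z_6,p$ uniformly from $[0,1]$, a gap $g$ uniformly from $\{1,\dots,5\}$, a width $w\sim\omega$, and a uniform row of the following table. Then choose an inner draw $Q\sim\Pi(k-1,M')$.

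| Type | Listed between $z_g$ and $z_{g+1}$ | Window $W$ | Scale $s$ | $M'$ |
|---|---|---|---|---|
| free | $Q$ | $[0,1]$ | $\eta$ | $M$ |
| flat | $Q$, then $p$ | $[0,1]$ | $\eta\kappa$ | $2q$ |
| thin | $p$, then $Q$ | $[p,p+w]$ | $\eta$ | $M$ |

The atoms of $Q$ are moved by the increasing affine map from $[0,1]$ to $W$, and its heights are multiplied by $s$. In the flat type, the three other heights between $z_g$ and $z_{g+1}$ are uniform on $[-30\kappa,30\kappa]$. All remaining heights are uniform on $[-1,1]$, and these choices are independent. Finally, with probability $1/2$ we *reflect* the draw: reverse the list and apply $y\mapsto1-y$ and $v\mapsto-v$.

A draw has at most $7k+1$ atoms. Given all choices other than the heights, the heights are independent and uniform on intervals $[-U_i,U_i]$. Induction and (5) give
$$U_i\ge(\eta^3/2)^kM^{-1+1/a_k}. \tag{6}$$

**Proposition A.3.** *There is $c_0=c_0(r)\in(0,10^{-4}]$ with the following property. Define $A_0(\gamma)=c_0\gamma^2$ and $A_k(\gamma)=c_0\gamma^9A_{k-1}(c_0\gamma)$. For all end heights, all $G\subseteq[0,1]$ with $|G|\ge\gamma$, and every $(k,M)$-strategy on $G$,*
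$$\mathbb E_{P\sim\Pi(k,M)}\big[\mathcal E(\widehat\theta;P)\,\mathbb 1\{P\text{ is valid on }G\}\big]\ge A_k(\gamma)\,M^{-1+1/a_k}.$$

*Proof.* For $k=0$, the left side is at least $r_0\int_G|\widehat\theta-y|\,dy\ge r_0\gamma^2/4$. Let $k\ge1$, and let $f$ be the first query.

**Step 1: choose the outer atoms.** Draw seven points uniformly from $G$. By Lemma A.1 and exchangeability, the last is tame for the first six with probability at least $1/7$. Hence, for a set of increasing tuples $\boldsymbol z\in G^6$ of measure $\gtrsim\gamma^6$, the tame points have measure at least $\gamma/14$.

For each such tuple, fix a gap $g$ that contains a set $G_1$ of tame points with $|G_1|\ge\gamma/70$. Write $z^-=z_g$ and $z^+=z_{g+1}$.

Let $P_0$ be a staircase on $\boldsymbol z$ with height $0$ in gap $g$ and all six masses at least $4/\Lambda=r_0/10$. Its other four heights range over a set of measure $\gtrsim1$. We fix $(\boldsymbol z,P_0)$ until Step 5.

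Given a scale $s$, take $s_-\in[0.5s,0.6s]$ and $s_+\in[0.9s,s]$. For a finitely supported probability measure $\bar Q$ on $G_1$, put
$$S=(s_-+s_+)\bar Q-s_-\delta_{z^-}-s_+\delta_{z^+}.$$
Adding $S$ to $P_0$ inserts into gap $g$ a staircase rising from $-s_-$ to $s_+$.

**Step 2: normalize the query.** Let $u_0$ be the answer on $P_0$. Let $D=\max_i|f_{u_0}(z_i)-f_{u_0}(z_{i+1})|$, attained at an index $i$.

If $D=0$, then $f_{u_0}$ vanishes on $\boldsymbol z$, and by tameness also on $G_1$. Every measure $P_0+S$ then has answer $u_0$. In this *degenerate* case, use the free type with $G'=G_1$, $u=u_0$ and $P(u,\bar Q)=P_0+S$, and go to Step 4.

Suppose that $D>0$. Three operations preserve (4) and only relabel the answers: multiplying $f$ by a positive constant, reparametrizing $u$ increasingly, and replacing $f_u$ by $-f_{-u}$. We may therefore assume that
$$\langle f_u,P_0\rangle=u\quad\text{for all }u,\qquad f_0(z_i)-f_0(z_{i+1})=D=1.$$
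Then $|f_0(z_j)|\le5$ for all $j$. The lower bounds on the masses of $P_0$, together with (4), show that
$$u\mapsto f_u(z_j)\text{ is }\Lambda\text{-Lipschitz},\qquad u\mapsto f_u(y)\text{ is }\Lambda M\text{-Lipschitz for }y\in G. \tag{7}$$

For $|u|\le\eta$ we have $f_u(z_i)-f_u(z_{i+1})\ge0.9$. So $u$ is the answer on a measure obtained from $P_0$ by moving mass at most $2\eta$ between $z_i$ and $z_{i+1}$. All shares of that measure are at least $1/\Lambda$. Tameness now gives, for $|u|\le\eta$,
$$|f_u|\le6\Lambda\ \text{ on }G_1\cup\{z_1,\dots,z_6\},\qquad|\langle f_u,S\rangle|\le24\Lambda s. \tag{8}$$

**Step 3: make the answer independent of the inner instance.** We will choose a type, a set $G'\subseteq G_1\cap W$, a signed measure $\nu$ of mass zero, and a law $\mu$ on an interval $J\subseteq[-\eta,\eta]$. For $u\in J$ and $\bar Q$ supported on $G'$, put
$$P(u,\bar Q)=P_0+S+\alpha\nu,\qquad\alpha=-\frac{u+\langle f_u,S\rangle}{\langle f_u,\nu\rangle}. \tag{9}$$
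By construction, $\langle f_u,P(u,\bar Q)\rangle=0$ for every $\bar Q$.

*Free case: $i\ne g$.* Take $G'=G_1$ and $\nu=\delta_{z_i}-\delta_{z_{i+1}}$, with $\mu$ uniform on $J=[-\eta,\eta]$. By (8), $|\alpha|\le30\Lambda\eta$.

Now suppose that $i=g$. Put $\phi_u(y)=f_u(y)-f_0(z^+)$, so that $\phi_0(z^-)=1$ and $\phi_0(z^+)=0$. Since $S$ and $\nu$ have mass zero, $\phi$ may replace $f$ in (9).

Reflection, combined with $f_u\mapsto-f_{-u}$, preserves the prior and the normalization, and turns $\phi_u$ into $1-\phi_{-u}$. Each construction below therefore has a mirror image.

Every $y\in G_1$ satisfies at least one of
$$\text{(a) }\phi_{-2\kappa}(y)\ge0.1,\qquad\text{(b) }\phi_{2\kappa}(y)\le0.9,\qquad\text{(c) }\phi_{-2\kappa}(y)<0.1\text{ and }\phi_{2\kappa}(y)>0.9.$$
One of these holds on a set $G_2\subseteq G_1$ of measure $\gamma_2\ge\gamma/210$. Case (b) is the mirror image of (a).

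*Flat case: (a).* Split $G_2$ into left and right halves of equal measure. Let $G'$ be the left half, and let $p$ be any point of the right half. Take $\nu=\delta_p-\delta_{z^+}$, with $\mu$ uniform on $J=[-2\kappa,-\kappa]$.

On $J$, monotonicity gives $\phi_u(p)\ge0.1$ and $\phi_u(z^+)\le0$, so $\langle f_u,\nu\rangle\ge0.1$. By (8), $|\langle f_u,S\rangle|\le\kappa/2$. Hence $0<\alpha\le25\kappa$. The three new heights $-s_-$, $s_+$ and $s_++\alpha$ lie in $[-30\kappa,30\kappa]$.

*Thin case: (c).* For $y\in G_2$, let $u^*(y)\in[-2\kappa,2\kappa]$ solve $\phi_u(y)=\frac12$. Cut this range into $m=\lceil40\Lambda\kappa M\rceil\le2q$ equal intervals, each of length at most $1/(10\Lambda M)$. Label $y$ by the index of the interval containing $u^*(y)$.

Apply Lemma A.2 to $G_2$, and take any resulting point $p$ with its width $w$. Up to a mirror image, the first set in that lemma has measure at least $\gamma_2w/32$. Call it $G'$. Since $w\ge\gamma_2/(4q)$,
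$$w\,\omega(w)\ge\tfrac14\min\{qw^2,1/q\}\gtrsim\gamma^2/q. \tag{10}$$
Take $\nu=\delta_p-\delta_{z^-}$ and $J=\{u:0.6\le\phi_u(p)\le0.7\}\subseteq[-2\kappa,2\kappa]$. Let $\mu$ be the law under which $\phi_u(p)$ is uniform on $[0.6,0.7]$.

For $u\in J$ and $y\in G'$, (7) gives $u\ge u^*(p)+1/(10\Lambda M)\ge u^*(y)$, so $\phi_u(y)\ge\frac12$. Therefore
$$u+\langle f_u,S\rangle\ge\tfrac12(s_+-s_-)-(1+2\eta\Lambda)|u|\ge0.1\eta.$$
Also $\langle f_u,\nu\rangle\in[-\frac12,-\frac14]$. With (8), this gives $0.2\eta\le\alpha\le100\Lambda\eta$.

In all three cases, each $z_j$ loses mass at most $s+|\alpha|\le2/\Lambda$. Thus $P(u,\bar Q)\ge P_0/2$. It is a valid staircase of the chosen type, and its answer is $u$.

Next we bound the density of $\alpha$. Fix everything except $u$. For $u<u'$ in $J$, subtracting the two root equations gives
$$|\alpha(u')-\alpha(u)|=\frac{\langle f_{u'}-f_u,\,P(u',\bar Q)\rangle}{|\langle f_u,\nu\rangle|}.$$
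The denominator is at most $12\Lambda$. The numerator is at least $(u'-u)/2$, because $P(u',\bar Q)\ge P_0/2$. In the thin case it is also at least $0.2\eta(\phi_{u'}(p)-\phi_u(p))$. Consequently, for $u\sim\mu$,
$$\alpha\text{ has density }\lesssim1\text{ in the free and thin cases, and }\lesssim1/\kappa\text{ in the flat case.} \tag{11}$$

**Step 4: eliminate the first query.** Fix $s_\pm$, $u$ and, where it is used, $p$. Put $P_y=P(u,\delta_y)$ for $y\in G'$. The map $\bar Q\mapsto P(u,\bar Q)$ is affine, so $P(u,\bar Q)=\int P_y\,d\bar Q(y)$.

For any later query $f'$, define $\widetilde f_t(y)=\langle f'_t,P_y\rangle$. The answer of $\widetilde f$ on $\bar Q$ equals the answer of $f'$ on $P(u,\bar Q)$. The measures $P_y$ are positive and have equal mass, so $\widetilde f$ is an $M$-query on $G'$.

The flat case gives more. There, $\|P_y-P_{y'}\|_1\le4s+50\kappa\le54\kappa$. Write $\Delta$ for the increment between two fixed arguments $t<t'$. By (4), $\sup_G\Delta f'\le(\Lambda M/80)\,\Delta\widetilde f(y')$. Hence
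$$\Delta\widetilde f(y)\le(1+\Lambda\kappa M)\,\Delta\widetilde f(y')\le2q\,\Delta\widetilde f(y').$$

In every case, then, the continuation after answer $u$ induces a $(k-1,M')$-strategy on $G'$. After rescaling $W$ to $[0,1]$, the set $G'$ has measure at least $10^{-4}\gamma$.

Give the inner draw $Q\sim\Pi(k-1,M')$ the end heights $(-s_-/s,\,s_+/s)$, which are admissible because $r_0\le\frac12$. When $Q$ is valid on the rescaled $G'$, let $\bar Q$ be its normalized image in $W$, and let $P=P(u,\bar Q)$.

Between the first and last inner atoms, $H_P$ equals $s$ times the transported function $H_Q$. Elsewhere it has the same sign and at least that magnitude. So the excess risk under $P$ is at least $s|W|$ times that of the rescaled output under $Q$. By induction,
$$\mathbb E_Q\big[\mathcal E(\widehat\theta;P)\,\mathbb 1\{Q\text{ valid}\}\big]\ge s|W|\,A_{k-1}(c_0\gamma)\,(M')^{-1+1/a_{k-1}}. \tag{12}$$

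**Step 5: compare with the prior.** Integrate over the choices above as follows:

- Use Lebesgue measure for the permitted $\boldsymbol z$, the four heights of $P_0$, and $p$.
- Take $s_\pm$ uniform on their intervals, $u\sim\mu$, and $Q\sim\Pi(k-1,M')$ restricted to valid draws.
- In the thin case, include the additional weight $\omega(w)$.

We claim that the resulting measure on draws is at most a constant times $\Pi(k,M)$. There are boundedly many choices of case, orientation, $g$ and $i$, so it suffices to fix them.

The outer atoms, $w$ and $Q$ have at most their prior weights. The heights $-s_-$ and $s_+$ have density $10/s$, which is within a constant of their prior density in every type.

In the flat and thin cases, the four heights of $P_0$ are unchanged. The one remaining height is $s_++\alpha$ or $-s_--\alpha$. By (11), its density given everything else is at most a constant times its prior density.

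In the free case, three heights of $P_0$ are unchanged and the fourth is shifted by $\alpha$. By (11), the shifted height has bounded conditional density. Integrating over its value before the shift costs a factor of at most two. In the degenerate case nothing is shifted. This proves the claim.

It remains to integrate (12). For each $(\boldsymbol z,P_0)$, the result is at least a constant times $A_{k-1}(c_0\gamma)$ times
$$M^{-1+1/a_{k-1}}\ \ \text{(free)},\qquad\gamma\,\frac qM\,q^{-1+1/a_{k-1}}\ \ \text{(flat)},\qquad\frac{\gamma^3}q\,M^{-1+1/a_{k-1}}\ \ \text{(thin)},$$
where the last expression uses (10). By (5), each is at least $\gamma^3M^{-1+1/a_k}$. The pairs $(\boldsymbol z,P_0)$ have measure $\gtrsim\gamma^6$, so a sufficiently small $c_0$ completes the induction. □

**From staircases to datasets.** Take $G=[0,1]$, end heights $(-r,1-r)$, and $M=2n\varepsilon$. A solve can be run on any staircase $P$ by replacing the sample average in (2) with the $P$-average. Its output is then the answer to the query
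$$f_u(y)=\rho'(u;y)+2\lambda u+b/n.$$
This is an $M$-query, because $1+\beta/(2\lambda)\le1+n\varepsilon/2\le M$.

For each solve, draw in advance one Gaussian and one Laplace variable of unit variance. The solve obtains $b$ by scaling one of them. With probability at least $4^{-k}$, all $2k$ variables lie in $[-1,1]$. Given these variables and its coins, the algorithm is a $(k,M)$-strategy. Since $A_k(1)\ge e^{-O(k^2)}$, Proposition A.3 gives
$$\mathbb E\big[\mathcal E(\widehat\theta;P)\,\mathbb 1\{P\text{ valid, and }|b|\le\sigma\text{ in every solve}\}\big]\ge e^{-O(k^2)}(n\varepsilon)^{-1+1/a_k}. \tag{13}$$

For a valid $P$, round the values of $F_P$ to multiples of $1/n$, downward if they are below $r$ and upward otherwise. This gives a dataset $\mathcal D$ with $\|P-\mathcal D\|_1\le2K/n$. The heights move away from zero, so $\mathcal E(\theta;\mathcal D)\ge\mathcal E(\theta;P)$ for all $\theta$. Map invalid draws to a fixed dataset.

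Given the history, the output of a solve on $P$ has density $n\varphi(-n\psi_P(u))\psi_P'(u)$. Here $\varphi$ is the noise density and $\psi_P(u)=\langle\rho'(u;\cdot),P\rangle+2\lambda u$. Condition 1 gives
$$n|\psi_P-\psi_{\mathcal D}|\le2KL\le2K\sigma,\qquad\psi_P'\le\psi_{\mathcal D}'+2K\beta/n\le(1+K)\psi_{\mathcal D}'.$$
Wherever $n|\psi_P(u)|\le\sigma$, the density on $\mathcal D$ is therefore at least $e^{-(2K+1)^2}/(1+K)$ times the density on $P$. This holds for both noise families.

Multiply over the $k$ solves and use $K\le7k+1$. Then (13) transfers to $\mathcal D$ at the cost of a factor $e^{-O(k^3)}$, which proves Theorem 3.4. The bound already holds when only valid draws are counted. □

### A.4. Proof of Theorem 3.5

The empirical statement combines Theorems 3.1, 3.3 and 3.4.

We may clip all outputs to $[0,1]$. By (1), the excess risks under $\mathbb P$ and $\mathcal D$ then differ by at most $\|F_{\mathbb P}-F_{\mathcal D}\|_\infty$. The inequality $\Pr[\|F_{\mathbb P}-F_{\mathcal D}\|_\infty>t]\le2e^{-2nt^2}$ (Massart 1990) bounds its expectation by $2/\sqrt n$. This proves the upper bound on $\mathcal R$.

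For the lower bound, consider the two distributions on $\{0,1\}$ with mass $r\pm r_0/(10\sqrt n)$ at zero. Their $n$-fold products have total variation distance at most $1/2$. The two excess risks of any $\theta\in[0,1]$ sum to $r_0/(10\sqrt n)$. This gives a lower bound of order $1/\sqrt n$.

We may therefore assume that $R:=(n\varepsilon)^{-1+1/a_k}\ge C'/\sqrt n$, for a large $C'=C'(k,r)$. By (6), all $U_i$ are then at least $(K+1)/\sqrt n$.

Condition on all choices in the prior other than the heights, with the atoms increasing and in $[0,1]$. Rounding a valid draw produces a given count vector $(n_1,\dots,n_K)$ with probability at most $\prod_{i<K}(2nU_i)^{-1}$. It does so only if the heights of that vector satisfy $|\widehat v_i|\le U_i+1/n$.

Now draw the heights uniformly from $[-3U_i,3U_i]$ instead, discard invalid draws, and sample $n$ records independently from the resulting distribution. By the Dirichlet integral, the same count vector appears with probability
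$$\frac{n!}{(n+K-1)!}\ \prod_{i<K}\frac1{6U_i}\cdot\Pr\big[\,|V_i-r|\le3U_i\text{ for all }i<K\,\big],$$
where the $V_i$ are the partial sums of a Dirichlet$(n_1+1,\dots,n_K+1)$ vector.

Each $V_i-r$ has mean within $K/n$ of $\widehat v_i$, and hence in $[-2U_i,2U_i]$. Its variance is at most $1/(4n)$. By Chebyshev's inequality and a union bound, the last probability is at least $1/2$.

The law of the sampled dataset thus dominates $\frac12(3K)^{-(K-1)}$ times the law of the rounded valid draw. By the proof of Theorem 3.4, some $\mathbb P$ has expected excess empirical risk at least $c'R$, where $c'=c'(k,r)>0$ does not depend on $C'$. Its generalization risk is at least $c'R-2/\sqrt n\ge c'R/2$, once $C'$ is large enough. □

### A.5. Proof of Corollary 3.6

Induction gives $2^{2^{k-1}}\le a_k<2^{2^k}$ for $k\ge1$. If $k\le k^*-1$, then $a_k\le\sqrt{\log_2(n\varepsilon)}$, and part 1 follows from Theorem 3.4.

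For part 2, take $k=\lceil k^*\rceil+1$, so that $(n\varepsilon)^{1/a_k}\le2$. First perform $\lceil2\log_2k\rceil$ bisections of $[0,1]$. The $j$-th bisection, at midpoint $t$, is a solve with the linear surrogate $\rho(u;y)=(\mathbb 1\{y\le t\}-r)u$ and Laplace noise of scale $4j^2/\varepsilon$. It reveals $H_{\mathcal D}(t)+b/n$. Keep the left half if this number is nonnegative, and the right half otherwise.

This step raises the minimum of the loss over the current interval by at most $2^{-j}|b|/n$. The expected total increase is at most $24/(n\varepsilon)$. The total privacy cost is at most $\sum_j\varepsilon/(4j^2)<\varepsilon/2$.

Now run BOP on the remaining interval, whose length is at most $k^{-2}$, with $N=n\varepsilon/(4k)$ and $M_0=n\varepsilon$. Its privacy cost is $\varepsilon/2$. By Lemma 3.2, it adds expected risk at most $4(9+\ln k)/(kn\varepsilon)=O(1/(n\varepsilon))$. □

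## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

For part 1, give every record the feature $\boldsymbol e_1$. The first coordinate of each output is then a scalar solve. The other coordinates do not involve the data and can be generated from the algorithm's coins. Theorem 3.5 applies.

For the upper bound in part 2, run BOP in all categories at once, with $N=n\varepsilon/(4k)$ and $M_0=n\varepsilon/d$. Each round is one separable $d$-dimensional solve. Replacing a record affects at most two coordinates, so the calculation in Appendix A.1 gives $\varepsilon$-DP.

Suppose that category $g$ has $n_g$ records. Its contribution to the empirical loss has right derivative
$$H_g(t)=\frac1n\sum_{l:\,\boldsymbol x_l=\boldsymbol e_g}\big(\mathbb 1\{y_l\le t\}-r\big),$$
and $|H_g|\le n_g/n$. The proof of Lemma 3.2 uses only monotonicity and (3), so it applies to $H_g$ with $B_g=1+dn_g/n$. Since $\sum_gB_g=2d$, the total expected excess risk is at most
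$$\frac{4kd}{n\varepsilon}\Big(8(n\varepsilon/d)^{1/a_k}+1+\ln k\Big).$$

For the lower bound, put $n'=n/d$ records in each category. Draw the categories independently from the distribution of Theorem 3.4 for sample size $n'$. After multiplication by $d$, the objective of each coordinate is a scalar solve on $n'$ records, with ridge $d\lambda\ge\beta/(n'\varepsilon)$.

Fix one category, and regard the data and noise of the others as coins. The algorithm is then a $k$-solve algorithm for that category, so its expected excess risk there is at least $e^{-Ck^3}(n'\varepsilon)^{-1+1/a_k}$. The overall excess risk is the average of these $d$ risks, which proves the claim. □
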